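\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\bs}{\mathbf s}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\large\bf Leave-One-Out Kriging Matches Every Low-Dimensional\\
Factor Fit Outside a Small Exceptional Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the prediction of each value in a record of $p$ sites and $n$ time
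points from the remaining values and $m$ covariates. We construct a randomized
polynomial time predictor, with no tuning parameters, that has the following
property for every data array. Take any fit by site-specific regressions and
$d$ latent factors, possibly chosen with hindsight. After an exceptional set of
values is removed, the sum of squared prediction errors at every site is no
larger than the in-sample residual sum of squares of the fit at that site. The
expected size of the exceptional set is of order $d\{n+(m+1)p\}$ up to logarithmic
factors. For bounded $m$ this is the order of the number of parameters in the fit,
and no predictor can improve on it by more than the logarithms. Stationarity,
mixing, factor strength, exogeneity and comparable noise levels across sites are
not required. We deduce nearly optimal bounds on the capped kriging error for factor
models with a conditionally centred Gaussian nugget, and extend them to
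Gaussian Markov small-scale variation on a known graph. Forecasting behaves
differently: with only two factors it can require $n$ to be of order $p$.
\end{abstract}

\section{Introduction}

Kriging requires a covariance function, which is seldom known. When a network is
observed repeatedly, one may hope to learn from the record itself all that
prediction needs. Huang, Yao and Zhang (2016) pursued this idea with a model made
of a regression term, a few unknown latent factors and a nugget effect. They split
the sites at random and extracted the factors from the covariance between the two
parts, so that the nugget variances never have to be estimated. Their aim was to
assume as little as possible, and they need no stationarity over space.
Their convergence rates still rest on stationarity and mixing in time,
uniformly bounded moments, and a known number of factors which share a common
strength. The rates worsen as the factors weaken.

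Conditions of this kind are usual. See Lam and Yao (2012) for factor
strength, Pesaran (2006) and Bai (2009) for rank conditions in the presence of
covariates, and Zhang, Cai and Wu (2022) for incoherence under unequal noise
variances. They serve to recover the factors or the regression coefficients. Kriging
does not ask for either, and so it is natural to ask which of the conditions it needs.

We show that, for predicting a value at a monitored site from the rest of the
record, it needs none of them, provided that a small set of exceptional values is
allowed. Our main result, Theorem~\ref{main}, concerns an arbitrary array of numbers.
It compares the leave-one-out errors of one explicit predictor with the in-sample
residuals of any $d$-factor fit. The comparison is made at each site separately, with
constant one and no additive remainder. The whole cost of learning appears in the
exceptional values, whose expected proportion is at most a constant times
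\[
d\,\Big\{\frac{\log p}{p}+\frac{(m+1)\log^3 n}{n}\Big\}.
\]
A proportion of order $d/p+(d+m)/n$ is unavoidable (Theorem~\ref{lower}).
As the bound is a count, it involves no scale. The signal and the noise may vary
over any number of orders of magnitude from site to site.

The covariates in the theorem are arbitrary, and can be taken to be neighbouring
observations. This addresses a standard objection to low rank models, that they miss
small-scale dependence (Stein, 2014). For a field that is the sum of $d$ factors and a
Gaussian Markov field with known neighbourhoods of bounded size, in the spirit of the
full scale models of Sang and Huang (2012), it suffices that $n$ and $p$ both exceed $d$
by logarithmic factors (Corollary~\ref{markov}). For comparison, the analysis of
Chandrasekaran, Parrilo and Willsky (2012), which also recovers the graph, uses
incoherence and a number of independent replicates of order $p$. There is no such result
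for forecasting (Theorem~\ref{time}).

The closest earlier results come from matrix completion. Koltchinskii, Lounici and
Tsybakov (2011) proved an oracle inequality with leading constant one. It is summed over
all entries, and its remainder scales with a common bound on the entries and the noise.
Kelner et al.\ (2023) dispense with incoherence by giving up one per cent of the rows and
columns. They observe far fewer entries than we do, and their error is of the order of
the Frobenius norm of the whole noise matrix. Musco, Musco and Woodruff (2021) treat
arbitrary matrices with masked entries, with an additive error proportional to the
squared norm of the data. Kelner et al.\ (2024) allow arbitrary nugget variances in sparse
regression with independent Gaussian replicates. Chen (2023) gives regret bounds for
bounded deterministic panels, against weighted averages of the other units. We know of
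no earlier bound for arbitrary arrays that is sitewise, has constant one, and
excepts only about as many values as the fit has parameters.

The main new device is a decreasing sequence of subspaces of $\RR^n$, generated by
random groups of sites whose sizes are halved at each step, together with a stopping
argument showing that all steps have about the same small cost. The analysis of a single
step borrows the exchangeability argument used for uniform sampling by Cohen et al.\
(2015), who also use repeated halving for a different purpose, and by Chierichetti et al.\
(2017). It also uses a spectral bound of the Nystr\"om type (Gittens, 2011). The counting
Lemma~\ref{count} is a finite form of the observation of Guttman (1956) that regression on
many other variables recovers the communalities. For prediction we use recursive
residuals (Brown, Durbin and Evans, 1975) and online least squares (Azoury and Warmuth,
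2001; Hazan, Agarwal and Kale, 2007), modified so that no bound on the data is needed.

Section~\ref{sec2} sets out the problem. Sections~\ref{sec3} and~\ref{sec4} define the
predictor, and Section~\ref{sec5} states its properties. All proofs are in the Appendix.

\section{Models}\label{sec2}

\subsection{Setting}

At sites $\bs_1,\ldots,\bs_p$ and times $t=1,\ldots,n$ we have responses $y_t(\bs_i)$ and
covariates $z_t(\bs_i)\in\RR^m$, where $m\ge0$. Write
$y_i=(y_1(\bs_i),\ldots,y_n(\bs_i))'$, and let $Z_i$ be the $n\times m$ matrix with rows
$z_t(\bs_i)'$. Until Section~\ref{sec52} these are fixed numbers. Throughout,
$q=\min(n,p)\ge8$, and $C,c$ are positive absolute constants that may change from line to
line.

For $d\ge1$, a \emph{$d$-factor fit} is any decomposition
\begin{equation}\label{model}
y_t(\bs_i)=z_t(\bs_i)'\beta(\bs_i)+\xi_t(\bs_i)+\ve_t(\bs_i),\qquad
\xi_t(\bs_i)=\sum_{j=1}^d a_j(\bs_i)x_{tj}.
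\end{equation}
This has the form of the model of Huang, Yao and Zhang (2016), but here it merely defines
the residuals $\ve_t(\bs_i)$. In vector form,
\[
y_i=Z_i\beta(\bs_i)+\xi_i+\ve_i,\qquad \xi_i\in\cF,
\]
where $\cF\subset\RR^n$ is a subspace of dimension at most $d$. The fit may depend on all
the data. For example, it may be a global least squares solution with any weights on the
sites.

\subsection{Exceptional values}

A \emph{kriging rule} assigns to each $(t,i)$ a prediction $\wh y_t(\bs_i)$ computed from
the covariates, the responses other than $y_t(\bs_i)$, and independent random numbers.
Given a fit (\ref{model}), put
\begin{equation}\label{Ni}
N_i=\min\Big\{|T|:\ T\subset\{1,\ldots,n\},\ \
\sum_{t\notin T}\{y_t(\bs_i)-\wh y_t(\bs_i)\}^2\le\sum_{t=1}^n\ve_t(\bs_i)^2\Big\}.
\end{equation}
Thus $N_i$ is the number of prediction errors at $\bs_i$ that must be set aside for the
rule to do as well as the fit. Some must be: an array with a single nonzero entry has an
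exact one-factor fit, yet that entry cannot be predicted.

\section{Estimation}\label{sec3}

Fix the target site $\bs_i$. We do not estimate $d$ or $\cF$. We build several spaces of
regressors from the other sites and regress on each.

\subsection{Nested spaces from random groups of sites}

Let $L=\lfloor\log_2(q/4)\rfloor$ and $k_l=2^{L-l}$ for $l=1,\ldots,L$. Form groups
$G_1,\ldots,G_L$, where $G_l$ consists of $2k_l$ indices. All indices are drawn
independently and uniformly from $\{1,\ldots,p\}\setminus\{i\}$. There are fewer than $q/2$
draws in total, and $k_1>q/16$.

Let $\cW_j\subset\RR^n$ be the span of $y_j$ and the columns of $Z_j$. Starting from
$\cU_0=\RR^n$, define
\begin{equation}\label{flag}
\cU_l=\sum_{j\in G_l}P_{l-1}\cW_j,\qquad \cV_l=\cU_l+\mathcal M(Z_i),\qquad l=1,\ldots,L,
\end{equation}
where $P_l$ is the orthogonal projection onto $\cU_l$ and $\mathcal M(Z_i)$ is the column
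space of $Z_i$. Both sequences are decreasing, neither involves $y_i$, and
$\dim\cV_l\le3(m+1)k_l$.

The following heuristic explains the projections in (\ref{flag}). Take $m=0$ and noise of
unit variance. The span of $k$ random series misses about $nd/k$ of the squared norm of
$\xi_i$, and fitting $k$ coefficients costs about $k$. The best total is of order
$(nd)^{1/2}$. Inside $\cU_{l-1}$, however, the noise has squared norm of order $k_{l-1}$
only, so passing to $\cU_l$ loses about $k_{l-1}d/k_l=2d$. The dimension can therefore be
brought down to order $d$ at a total cost of order $d\log n$ when $p\ge n$.

\subsection{Regression in a random time order}

Permute the time points uniformly at random, independently of the groups, and relabel them
$1,\ldots,n$ in the new order. Write $y_t=y_t(\bs_i)$. Let $v_{l1}',\ldots,v_{ln}'$ be the
rows of a matrix whose columns span $\cV_l$. Define the recursive least squares predictions
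and the leverages
\begin{equation}\label{rls}
f_{lt}=v_{lt}'\Big(\sum_{u<t}v_{lu}v_{lu}'\Big)^{+}\sum_{u<t}v_{lu}y_u,\qquad
h_{lt}=v_{lt}'\Big(\sum_{u\le t}v_{lu}v_{lu}'\Big)^{+}v_{lt},
\end{equation}
where $^+$ denotes the Moore--Penrose inverse. The number $h_{lt}$ is the last diagonal entry
of the projection onto the restriction of $\cV_l$ to the first $t$ coordinates. Hence
$1\ge h_{1t}\ge\cdots\ge h_{Lt}\ge0$.

\section{Kriging}\label{sec4}

\subsection{Combining the regressions}\label{sec41}

If $h_{Lt}>1/4$, set $\wh y_t(\bs_i)=0$. Otherwise assign $t$ to the class $T_a$, where
$a=\min\{l:h_{lt}\le1/4\}$. Each class is processed separately, in increasing order of $t$.
For $t\in T_a$ put
\[
w_t=y_t-f_{at},\qquad g_{lt}=f_{lt}-f_{at}\quad(l=a,\ldots,L).
\]
Write $[x]_b=\max\{-b,\min(x,b)\}$. The class keeps a scale $b$, initially $0$, and when
$b>0$ also a matrix $S$ and a vector $\psi$. At $t\in T_a$ there are two steps.

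\begin{quote}
(i) \emph{Prediction.} If $b=0$, let $\wh w_t=0$. Otherwise let
\[
\phi_t=([g_{at}]_b,\ldots,[g_{Lt}]_b)',\quad \wt w_t=\phi_t'S^{-1}\psi,\quad
\wh w_t=[\wt w_t]_b,\quad \omega_t=\phi_t'(S+\phi_t\phi_t')^{-1}\phi_t .
\]
The predictor is
\begin{equation}\label{pred}
\wh y_t(\bs_i)=f_{at}+\wh w_t .
\end{equation}
(ii) \emph{Update.} If $|w_t|>b$, restart: set $b=n|w_t|$, and then $S=b^2n^{-4}I$ and
$\psi=0$. If instead $|w_t|\le b$ and $b>0$, add $\phi_t\phi_t'$ to $S$ and $w_t^*\phi_t$ to
$\psi$, where $w_t^*=2w_t-\wt w_t$ if $\omega_t\le1/4$, and $w_t^*=w_t$ if not.
\end{quote}

Of the responses at $\bs_i$, the prediction (\ref{pred}) uses only those that precede $t$ in
the random order. It is therefore a kriging rule.

\subsection{Computation and missing values}

Each site uses fewer than $n/2$ other sites. Its predictions take a number of exact
arithmetic operations that is polynomial in $n$ and $m$, with a bound free of $p$.

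If the record has gaps, fill them with zeros and add one indicator covariate for each gap at
the site concerned. Any fit to the observed values then extends to the filled array with the
same residual sums of squares. With at most $m_0$ gaps per site, in any pattern,
Theorem~\ref{main} below thus applies to the leave-one-out predictions of the observed values,
with $m+m_0$ in place of $m$.

\section{Finite sample properties}\label{sec5}

\subsection{On arbitrary arrays}

Put
\begin{equation}\label{delta}
\delta=d\,\Big\{\frac{\log q}{p}+\frac{(m+1)\log^2q\,\log n}{n}\Big\}.
\end{equation}

\begin{theorem}\label{main}
For every array of responses and covariates, every $d\ge1$ and every $d$-factor fit
(\ref{model}), the kriging rule (\ref{pred}) satisfies
\[
\sum_{i=1}^pEN_i\le C\delta np=Cd\,\{n\log q+(m+1)\,p\log^2q\,\log n\}.
\]
The expectation is over the random groups and time orders only.
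\end{theorem}

\begin{theorem}\label{lower}
Let $1\le d\le p$ and $d+m\le n$. For every kriging rule there is an array with entries in
$\{-1,0,1\}$, and a $d$-factor fit with zero residuals, for which
\[
\sum_{i=1}^pEN_i\ge\tfrac12\max\{dn,\,(d+m)p\}.
\]
\end{theorem}

\begin{remark}\label{rem1}\rm
(i) For bounded $m$ the two bounds agree up to logarithmic factors. We do not know whether
the logarithms can be removed, or whether $d(m+1)$ can be replaced by $d+m$. We have not tried
to make the constant small.

(ii) The exceptional errors may be large. Suppose that bounds $|y_t(\bs_i)|\le b_i$ with
$b_i>0$ are known, and let $\wt y_i$ have entries $[\wh y_t(\bs_i)]_{b_i}$. Then
$\|y_i-\wt y_i\|^2\le\|\ve_i\|^2+4b_i^2N_i$, which gives a bound with no exceptions:
\[
\sum_{i=1}^p b_i^{-2}\,E\big(\|y_i-\wt y_i\|^2-\|\ve_i\|^2\big)_+\le C\delta np .
\]
By convexity it persists when $\wt y_i$ is averaged over repeated randomizations.
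\end{remark}

\subsection{On kriging for random fields}\label{sec52}

Now let the terms of (\ref{model}) be random, and write
$\mu_t(\bs_i)=z_t(\bs_i)'\beta(\bs_i)+\xi_t(\bs_i)$.

\begin{quote}
{\bf Condition 1.} $E\{\ve_t(\bs_i)^2\}=\sigma_i^2\in(0,\infty)$ for all $t$ and $i$.

{\bf Condition 2.} Each $\ve_t(\bs_i)$ has conditional mean zero given $\mu_t(\bs_i)$, all the
covariates and all the responses other than $y_t(\bs_i)$.
\end{quote}

Nothing is assumed about the dynamics of the factors, or about their dependence on the
covariates. Under the two conditions no kriging rule has mean squared error below
$\sigma_i^2$, even if it knows the law of the field, and this value is attained by the
unobservable $\mu_t(\bs_i)$. Put
\[
\tau(M)=\max_{t,i}\sigma_i^{-2}E\big[\ve_t(\bs_i)^2\ind\{|\ve_t(\bs_i)|>M\sigma_i\}\big],\qquad
\mathcal R=\frac1{np}\sum_{t,i}E\min\Big[\frac{\{\wh y_t(\bs_i)-\mu_t(\bs_i)\}^2}{\sigma_i^2},\,1\Big].
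\]

\begin{theorem}\label{random}
The following assertions hold, the first two for the rule (\ref{pred}).
\begin{itemize}
\item[(i)] Under Condition 1, for every $\kappa>0$,
\[
\frac1{np}\sum_{t,i}E\min\Big[\frac{\{\wh y_t(\bs_i)-y_t(\bs_i)\}^2}{\sigma_i^2},\,\kappa\Big]
\le1+C\kappa\delta .
\]
\item[(ii)] Under Conditions 1 and 2, $\mathcal R\le CM^2\delta+4\tau(M)$ for every $M\ge1$.
If moreover each $\ve_t(\bs_i)$ is normal, then $\mathcal R\le C\delta\log(2+1/\delta)$.
\item[(iii)] Let $1\le d\le p$ and $d+m\le n$. For every kriging rule there is a model with
nonrandom $\mu_t(\bs_i)$ and independent $N(0,1)$ nugget for which
$\mathcal R\ge\frac12\max\{d/p,(d+m)/n\}$.
\end{itemize}
\end{theorem}

In particular, $\mathcal R\to0$ under Conditions 1 and 2 whenever $\delta\to0$ and the variables
$\ve_t(\bs_i)^2/\sigma_i^2$ are uniformly integrable.

We next replace the nugget by variation that is correlated over space and time. Let a graph on
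the sites, with maximum degree $D$, and an integer $r\ge0$ be known. Let $\mathcal N_i$ consist
of the pairs $(u,j)\ne(0,i)$ such that $|u|\le r$ and $j$ is equal or adjacent to $i$.

\begin{quote}
{\bf Condition 3.} The field $y_t(\bs_i)=\xi_t(\bs_i)+\zeta_t(\bs_i)$ is observed for
$1-r\le t\le n+r$, where $r+1$ divides $n$. Here $\xi$ is as in (\ref{model}) with nonrandom
loadings, and $\zeta$ is independent of the factors. For $1\le t\le n$, the law of
$\zeta_t(\bs_i)$ given the other values of $\zeta$ is normal, with mean
$\sum_{(u,j)\in\mathcal N_i}\alpha_{iuj}\zeta_{t+u}(\bs_j)$ and variance $\sigma_i^2>0$. The
constants $\alpha_{iuj}$ and $\sigma_i$ are unknown.
\end{quote}

Colour the sites with $D+1$ colours so that adjacent sites differ, and split the times by their
residues modulo $r+1$. This divides the array into blocks. Apply (\ref{pred}) within each block,
with covariates $\{y_{t+u}(\bs_j):(u,j)\in\mathcal N_i\}$, padded with zeros to a common length.
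In a block with fewer than 8 sites or times, predict 0.

\begin{corollary}\label{markov}
Let Condition 3 hold. In the definition of $\mathcal R$, take $\mu_t(\bs_i)$ to be the
conditional mean of $y_t(\bs_i)$ given the factors and all other observations. Then the blockwise
rule satisfies $\mathcal R\le C\delta'\log(2+1/\delta')$, where
\[
\delta'=d(D+1)(2r+1)\Big\{\frac{\log q}{p}+\frac{(r+1)^2\log^2q\,\log n}{n}\Big\}.
\]
\end{corollary}

Prediction at a site with no record needs some continuity over space.

\begin{corollary}\label{newsite}
Let $m=0$, and let Conditions 1 and 2 hold with normal $\ve_t(\bs_i)$. Let $\bs_0$ be a random
site, independent of everything else, and let $\bs_\iota$ be a monitored site nearest to it.
Suppose that for a constant $A$,
\[
\sigma_i\le A,\quad P(\iota=i)\le A/p,\quad \|\bs_0-\bs_\iota\|^2\le A/p,\quad
E\{\xi_t(\bs)-\xi_t(\bs^*)\}^2\le A\|\bs-\bs^*\|^2
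\]
for all $i,t,\bs,\bs^*$. Then, with $C_A$ depending only on $A$,
\[
\frac1n\sum_{t=1}^nE\min\big[\{\wh y_t(\bs_\iota)-\xi_t(\bs_0)\}^2,\,1\big]\le C_A\,\delta\log(2+1/\delta).
\]
\end{corollary}

\begin{remark}\rm
For fixed $d$ and an evenly spread planar network, Corollary~\ref{newsite} gives an error of order
$q^{-1/2}$ in probability, up to logarithms, for factors of any strength. Theorem~2 of Huang, Yao
and Zhang (2016) gives at best $q^{-2/5}$, for the strongest factors. Their statement is for a
given site and time and does not assume normality, whereas ours is for a randomly chosen site and time.
\end{remark}

\subsection{On kriging in time}

The results above use the other sites at the time of prediction. The last theorem shows that low
dimension alone does not suffice without them.

\begin{theorem}\label{time}
There is an absolute constant $c>0$ with the following property. Let $p$ be even and $n\le cp$,
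and let $\wh y_{n+1}(\bs_i)$ be any forecasts based on the data up to time $n$. Then there is a
Gaussian model (\ref{model}), stationary in time, with $d=2$, $m=0$ and independent $N(0,1)$
nugget, for which
\[
\frac1p\sum_{i=1}^pE\min\big[\{\wh y_{n+1}(\bs_i)-y^*_{n+1}(\bs_i)\}^2,\,1\big]\ge c .
\]
Here $y^*_{n+1}(\bs_i)$ is the best linear forecast under the true covariance.
\end{theorem}

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation
with the exponential family of distributions. {\sl Machine Learning}, {\bf 43}, 211--246.
\item Bai, J. (2009). Panel data models with interactive fixed effects. {\sl Econometrica}, {\bf 77},
1229--1279.
\item Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of
regression relationships over time. {\sl Journal of the Royal Statistical Society}, {\bf B}, {\bf 37},
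149--192.
\item Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model
selection via convex optimization. {\sl The Annals of Statistics}, {\bf 40}, 1935--1967.
\item Chen, J. (2023). Synthetic control as online linear regression. {\sl Econometrica}, {\bf 91},
465--491.
\item Chierichetti, F., Gollapudi, S., Kumar, R., Lattanzi, S., Panigrahy, R. and Woodruff, D. P.
(2017). Algorithms for $\ell_p$ low-rank approximation. {\sl International Conference on Machine Learning}.
\item Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling
for matrix approximation. {\sl Innovations in Theoretical Computer Science}.
\item Gittens, A. (2011). The spectral norm error of the naive Nystr\"om extension. {\tt arXiv:1110.5305}.
\item Guttman, L. (1956). ``Best possible'' systematic estimates of communalities. {\sl Psychometrika},
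{\bf 21}, 273--285.
\item Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex
optimization. {\sl Machine Learning}, {\bf 69}, 169--192.
\item Huang, D., Yao, Q. and Zhang, R. (2016). Krigings over space and time based on latent
low-dimensional structures. {\tt arXiv:1609.06789}.
\item Kelner, J. A., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient
estimation, covariate rescaling, and computational-statistical gaps. {\tt arXiv:2402.15409}.
\item Kelner, J. A., Li, J., Liu, A., Sidford, A. and Tian, K. (2023). Matrix completion in
almost-verification time. {\tt arXiv:2308.03661}.
\item Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal
rates for noisy low-rank matrix completion. {\sl The Annals of Statistics}, {\bf 39}, 2302--2329.
\item Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the
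number of factors. {\sl The Annals of Statistics}, {\bf 40}, 694--726.
\item Musco, C., Musco, C. and Woodruff, D. P. (2021). Simple heuristics yield provable algorithms for
masked low-rank approximation. {\sl Innovations in Theoretical Computer Science}. {\tt arXiv:1904.09841}.
\item Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor
error structure. {\sl Econometrica}, {\bf 74}, 967--1012.
\item Sang, H. and Huang, J. Z. (2012). A full scale approximation of covariance functions for large
spatial data sets. {\sl Journal of the Royal Statistical Society}, {\bf B}, {\bf 74}, 111--132.
\item Stein, M. L. (2014). Limitations on low rank approximations for covariance matrices of spatial
data. {\sl Spatial Statistics}, {\bf 8}, 1--19.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\sl Foundations of
Computational Mathematics}, {\bf 12}, 389--434.
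\item Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and
applications. {\sl The Annals of Statistics}, {\bf 50}, 53--80.
\end{description}

\section*{Appendix: Technical proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Lemmas~\ref{count} and~\ref{step} control one step of (\ref{flag}). Lemmas~\ref{ident}
and~\ref{comb} control the prediction at one site. In the first two lemmas, $u_j=\xi_j+\ve_j$ are
arbitrary vectors in $\RR^n$, with all $\xi_j$ in a subspace $\cF$ of dimension at most $d$.

\begin{lemma}\label{count}
In any finite list of such vectors, there are at most $2d$ indices $j$ for which the distance from
$u_j$ to the span of the other vectors in the list exceeds $2\|\ve_j\|$.
\end{lemma}

\noindent{\bf Proof.} Let $\mathcal A$ be the set of these indices. For $j\in\mathcal A$, let
$\gamma_j>0$ be the distance, and let $o_j$ be the unit vector along the component of $u_j$
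orthogonal to the other vectors. Then $o_j'u_k=\gamma_k\ind\{j=k\}$ for $j,k\in\mathcal A$. Let $O$
and $X$ be the matrices with columns $o_j$ and $\ve_j/\gamma_j$, $j\in\mathcal A$. The matrix
$I-O'X$ has entries $o_j'\xi_k/\gamma_k$, and so has rank at most $d$. Thus $O'X$ is the identity on a
subspace of dimension at least $|\mathcal A|-d$, and at least that many of its singular values are
no smaller than 1. The sum of its singular values is at most $\|O\|_F\|X\|_F\le|\mathcal A|/2$.
Hence $|\mathcal A|\le2d$. \qed

\begin{lemma}\label{step}
Let $\cW_1,\ldots,\cW_p$ be subspaces with $u_j\in\cW_j$. Let $\iota,J_1,\ldots,J_{2k}$ be independent
and uniform on $\{1,\ldots,p\}$, and let $Q$ be the projection onto the orthogonal complement of
$\cW_{J_1}+\cdots+\cW_{J_{2k}}$. Put
\[
\eta=\min\Big\{1,\ \frac{(\|Qu_\iota\|^2-\|Q\ve_\iota\|^2)_+}{\|\ve_\iota\|^2}\Big\},
\]
where $0/0=0$ and $x/0=\infty$ for $x>0$. Then $E\eta\le8d\log(1+q)/k$.
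\end{lemma}

\noindent{\bf Proof.} Let $r_j$ be the component of $u_j$ orthogonal to $\cW_{J_1}+\cdots+\cW_{J_k}$.
The norm of $r_\iota$ is at most the distance from $u_\iota$ to the span of $u_{J_1},\ldots,u_{J_k}$.
Lemma~\ref{count} and the exchangeability of $\iota,J_1,\ldots,J_k$ give
\begin{equation}\label{a1}
P(\|r_\iota\|>2\|\ve_\iota\|)\le 2d/(k+1).
\end{equation}
Let $v_j=r_j/\|r_j\|$, with $v_j=0$ if $r_j=0$, and let $\Sigma=p^{-1}\sum_jv_jv_j'$. Let $\Pi$ be the
projection onto $Q\cF$. It has rank at most $d$, and $\Pi=\Pi Q$. Since $Qu_j=Qr_j$, we have
$\Pi u_j=\|r_j\|\,\Pi v_j$. Moreover $\|Qu_j\|^2-\|\Pi u_j\|^2$ is the squared distance from $Qu_j$ to
$Q\cF$, which is at most $\|Q\ve_j\|^2$. Therefore
\begin{equation}\label{a2}
\eta\le\ind\{\|r_\iota\|>2\|\ve_\iota\|\}+4\|\Pi v_\iota\|^2,\qquad
E\|\Pi v_\iota\|^2=E\,\tr(\Pi\Sigma)\le d\,E\|Q\Sigma Q\|,
\end{equation}
the last norm being the operator norm.

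Condition on $J_1,\ldots,J_k$, which fixes the $v_j$. Put $c_0=1-\exp(-1)$ and
\[
X=c_0k\Sigma-\sum_{a=k+1}^{2k}v_{J_a}v_{J_a}'.
\]
As $Qv_{J_a}=0$, we have $QXQ=c_0k\,Q\Sigma Q$. The matrix $X$ vanishes on the orthogonal complement of
the span of $v_1,\ldots,v_p$. This span has dimension at most $q$, and the traces below are taken over
it. It follows that
\[
c_0k\|Q\Sigma Q\|\le\max\{\lambda_{\max}(X),0\}\le\log(1+\tr\exp X).
\]
We use Corollary~3.3 of Tropp (2012): for a fixed symmetric matrix $H$ and a random symmetric matrix
$Y$, one has $E\,\tr\exp(H+Y)\le\tr\exp(H+\log E\exp Y)$. Each $v_jv_j'$ is a projection, so
$E\exp(-v_{J_a}v_{J_a}')=I-c_0\Sigma$ for $a>k$. Applying the inequality $k$ times, and using
$x+\log(1-x)\le0$, we get
\[
E\,\tr\exp X\le\tr\exp\{c_0k\Sigma+k\log(I-c_0\Sigma)\}\le q .
\]
By Jensen's inequality, $E\|Q\Sigma Q\|\le\log(1+q)/(c_0k)$. The lemma follows from (\ref{a1}) and
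(\ref{a2}), since $4/c_0<7$ and $\log(1+q)>2$. \qed

The next identity is classical.

\begin{lemma}\label{ident}
For vectors $v_t$, numbers $w_t$ and $\lambda\ge0$, let $\theta_t$ minimize
$F_t(\theta)=\lambda\|\theta\|^2+\sum_{u\le t}(w_u-v_u'\theta)^2$. Put
$S_t=\lambda I+\sum_{u\le t}v_uv_u'$ and $h_t=v_t'S_t^+v_t$. Then
\[
\sum_{u\le t}(1-h_u)(w_u-v_u'\theta_{u-1})^2=\min_\theta F_t(\theta).
\]
If $\lambda>0$, then also $\sum_{u\le t}h_u\le\log\det(S_t/\lambda)$.
\end{lemma}

\noindent{\bf Proof.} With $x=w_t-v_t'\theta_{t-1}$,
\[
F_t(\theta_{t-1}+\alpha)=\min F_{t-1}+x^2-2xv_t'\alpha+\alpha'S_t\alpha .
\]
Since $v_t$ lies in the range of $S_t$, the minimum over $\alpha$ is $\min F_{t-1}+(1-h_t)x^2$. For the
second claim, $h_t\le-\log(1-h_t)=\log(\det S_t/\det S_{t-1})$. \qed

For the target site $\bs_i$, write $\chi_t=y_t(\bs_i)-\wh y_t(\bs_i)$. For $l\ge1$, let $R_l$ be the squared
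distance from the vector $y_i$ to $\cV_l$, and let $\Lambda_l=4\sum_th_{lt}$. Put $R_0=0$ and
$\Lambda_0=n$.

\begin{lemma}\label{comb}
There is a number $\Gamma=CL^2\log n$ such that, for every realization of the groups and the time order,
every $l\in\{0,\ldots,L\}$ and every $B>0$,
\begin{equation}\label{a3}
\sum_{t=1}^n\min(\chi_t^2,B)\le R_l+(\Lambda_l+\Gamma)B .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} The case $l=0$ is trivial, so fix $l\ge1$. By Lemma~\ref{ident} with $\lambda=0$,
\begin{equation}\label{a4}
\sum_{t=1}^n(1-h_{at})(y_t-f_{at})^2=R_a,\qquad a=1,\ldots,L.
\end{equation}
The times with $h_{lt}\le1/4$ are exactly those in $T_1\cup\cdots\cup T_l$. Take a nonempty class $T_a$ with
$a\le l$, and let $M=\max_{t\in T_a}|w_t|$. By (\ref{a4}) and $\cV_a\supset\cV_l$, we have
$M^2\le\frac43R_a\le\frac43R_l$. We shall find $\nu_t\in[0,1]$, $t\in T_a$, such that
\begin{align}
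\sum_{t\in T_a}(1-\nu_t)\chi_t^2&\le\sum_{t\in T_a}(1-h_{lt})(y_t-f_{lt})^2+2M^2/n^2,\label{a5}\\
\sum_{t\in T_a}\nu_t&\le2\sum_{t\in T_a}h_{lt}+12L\log(1+n^5)+2.\label{a6}
\end{align}

Let $0=b_0<b_1<\cdots<b_J$ be the successive values of the scale in this class. Call the times predicted
with scale $b_j$ the $j$-th run. Every run but the last ends with a restart time, at which
$|w_t|=b_{j+1}/n>b_j$. Also $b_J\le nM$.

In a run with $j\le J-3$, both $|w_t|$ and $|\wh w_t|$ are at most $b_{j+1}/n\le b_J/n^3\le M/n^2$. Since
$\chi_t=w_t-\wh w_t$, these runs together contribute at most $4M^2/n^3\le M^2/(2n^2)$ to $\sum\chi_t^2$. Set
$\nu_t=0$ in them. The remaining runs, at most three, contain at most two restart times. Set $\nu_t=1$ at
those times. If one of these runs has scale $0$, then $\chi_t=0$ at its other times, and we set $\nu_t=0$ there.

Now consider one of the remaining runs with scale $b>0$. In the following sums $t$ ranges over its times other
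than the restart time, so that $|w_t|\le b$. Put
\[
x_t=w_t-\wt w_t,\qquad e_t=w_t-[g_{lt}]_b,\qquad \lambda=b^2n^{-4}\le M^2/n^2 .
\]
Clipping to $[-b,b]$ cannot increase the distance to $w_t$. Hence $|\chi_t|\le|x_t|$ and
$|e_t|\le|y_t-f_{lt}|$. Apply Lemma~\ref{ident} to the pairs $(\phi_t,w_t^*)$, and bound the minimum by the
value at the coordinate vector that selects $[g_{lt}]_b$. This gives
\begin{equation}\label{a7}
\sum_{\omega_t\le1/4}4(1-\omega_t)x_t^2\le\sum_{\omega_t\le1/4}(x_t+e_t)^2+\sum_{\omega_t>1/4}e_t^2+\lambda ,
\end{equation}
where nonnegative terms have been dropped on the left. For $0\le h\le1/4$ we have $e^2\le2(1-h)e^2$ and
\[
(x+e)^2\le\{1+(1-2h)\}e^2+\{1+(1-2h)^{-1}\}x^2\le2(1-h)e^2+(2+4h)x^2 .
\]
Use these in (\ref{a7}) with $h=h_{lt}$, and divide by 2. With $\nu_t=2\omega_t+2h_{lt}$ if $\omega_t\le1/4$,
and $\nu_t=1$ otherwise, we obtain
\[
\sum(1-\nu_t)x_t^2\le\sum(1-h_{lt})e_t^2+\lambda/2 .
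\]
In both cases $0\le\nu_t\le\min(1,\,4\omega_t+2h_{lt})$. The diagonal entries of $S/\lambda$ never exceed $1+n^5$,
so Lemma~\ref{ident} and Hadamard's inequality give $\sum\omega_t\le L\log(1+n^5)$. Adding over the runs proves
(\ref{a5}) and (\ref{a6}).

Finally, set $\nu_t=1\le4h_{lt}$ at the times with $h_{lt}>1/4$. Summing over $a\le l$, and using (\ref{a4}) and
$L\le n$, we get
\[
\sum_{t=1}^n(1-\nu_t)\chi_t^2\le(1+3/n)R_l,\qquad \sum_{t=1}^n\nu_t\le\Lambda_l+12L^2\log(1+n^5)+2L .
\]
Define $\bar\nu_t\in[0,1]$ by $1-\bar\nu_t=(1-\nu_t)/(1+3/n)$, so that $\sum\bar\nu_t\le\sum\nu_t+3$. Then
(\ref{a3}) follows from $\min(\chi_t^2,B)\le(1-\bar\nu_t)\chi_t^2+\bar\nu_tB$. \qed

\noindent{\bf Proof of Theorem~\ref{main}.} Put $u_j=y_j-Z_j\beta(\bs_j)=\xi_j+\ve_j$, which belongs to $\cW_j$. For the
target site $\bs_i$, let $D_l=P_{l-1}-P_l$ and $\rho_l=\|P_l\ve_i\|^2$. With the conventions of Lemma~\ref{step}, define
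\[
\eta_l=\min\Big\{1,\ \frac{(\|D_lu_i\|^2-\|D_l\ve_i\|^2)_+}{\rho_{l-1}}\Big\},\qquad l=1,\ldots,L,
\]
and set $\eta_{L+1}=1$. Let
\[
K_i=\Gamma+\sum_{j=1}^{L+1}\eta_j\Lambda_{j-1}.
\]
We first show that $N_i\le\lceil K_i\rceil$ for every realization, and then bound the mean of $K_i$.

Fix $B>0$. Let $l$ be the smallest index in $\{0,\ldots,L\}$ for which $\rho_l\ge\Lambda_lB$ or $\eta_{l+1}=1$. For
$1\le j\le l$ we then have $\eta_j<1$ and $\rho_{j-1}<\Lambda_{j-1}B$, so that
\[
\|D_ju_i\|^2\le\|D_j\ve_i\|^2+\eta_j\Lambda_{j-1}B .
\]
The projections $D_1,\ldots,D_l$ are mutually orthogonal, with sum $I-P_l$. Hence
\[
R_l\le\|(I-P_l)u_i\|^2\le\|\ve_i\|^2-\rho_l+B\sum_{j=1}^l\eta_j\Lambda_{j-1}.
\]
Either reason for stopping at $l$ gives $\Lambda_lB-\rho_l\le\eta_{l+1}\Lambda_lB$. Lemma~\ref{comb} now yields
\begin{equation}\label{a8}
\sum_{t=1}^n\min(\chi_t^2,B)\le\|\ve_i\|^2+K_iB .
\end{equation}
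The level $l$ depends on $B$, but $K_i$ does not, and so (\ref{a8}) holds for all $B>0$ at once. If fewer than
$\lceil K_i\rceil$ of the $\chi_t$ are nonzero, then $N_i\le\lceil K_i\rceil$. Otherwise take $B$ to be the
$\lceil K_i\rceil$-th largest of the $\chi_t^2$. The left side of (\ref{a8}) is then $\lceil K_i\rceil B$ plus the sum of
the $n-\lceil K_i\rceil$ smallest $\chi_t^2$. That sum is therefore at most $\|\ve_i\|^2$, and again
$N_i\le\lceil K_i\rceil$.

Now let the target index be uniform on $\{1,\ldots,p\}$. Suppose for a moment that the groups are drawn from all $p$
indices, independently of the target. Given $G_1,\ldots,G_{l-1}$, apply Lemma~\ref{step} with $k=k_l$ to
$P_{l-1}u_j$, $P_{l-1}\ve_j$, $P_{l-1}\cF$ and $P_{l-1}\cW_j$. There $Q=I-P_l$ and $QP_{l-1}=D_l$, so
$E\eta_l\le8d\log(1+q)/k_l$. The actual law of the target and the groups is this law conditioned on the event that no draw
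equals the target. As there are fewer than $p/2$ draws, the event has probability at least $1/2$. Under the actual law,
therefore,
\begin{equation}\label{a9}
E\eta_l\le16\,d\log(1+q)/k_l,\qquad l=1,\ldots,L.
\end{equation}

The $\eta_l$ do not depend on the time order. Given the target, the groups and the set of the first $t$ times, the $t$-th time is
uniform on that set. The diagonal entries of a projection add up to its rank, so the conditional mean of $h_{lt}$ is at
most $\dim\cV_l/t$. Consequently, for $l\ge1$,
\begin{equation}\label{a10}
E(\Lambda_l\mid\mbox{target and groups})\le12(m+1)k_l(1+\log n).
\end{equation}
Recall that $k_{j-1}=2k_j$, $k_L=1$ and $\Lambda_0/k_1<16n/q\le16(1+n/p)$. By (\ref{a9}) and (\ref{a10}),
\[
\frac1p\sum_{i=1}^pEK_i\le C\big\{L^2\log n+d(1+n/p)\log q+Ld(m+1)\log q\,\log n\big\}.
\]
Since $L\le\log_2q$, the theorem follows. \qed

\noindent{\bf Proofs of Theorem~\ref{lower} and Theorem~\ref{random}(iii).} Consider two sets of positions: all times at
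the first $d$ sites, and the first $d+m$ times at all sites. Any array $\mu$ supported on the first set is an exact
$d$-factor array, with zero covariates. The same is true for the second set, if the covariates are the indicators of the
first $m$ times and the factors are the indicators of the next $d$ times.

Fill the larger set with independent random signs and the other positions with zeros. At each position in the set, the
prediction is independent of the sign there. This holds when $y=\mu$, and also when an independent nugget is added to
$\mu$. The prediction therefore differs from the sign by at least 1 with probability at least $1/2$. When $y=\mu$, every
nonzero error counts towards $N_i$. So both bounds hold on average over the signs, and each holds for some choice of
signs. \qed

\noindent{\bf Proof of Theorem~\ref{random}(i) and (ii).} By (\ref{Ni}),
\[
\sum_t\min(\chi_t^2/\sigma_i^2,\kappa)\le\|\ve_i\|^2/\sigma_i^2+\kappa N_i .
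\]
Apply Theorem~\ref{main} conditionally on the terms of (\ref{model}), and take expectations. This proves (i).

For (ii) we claim that, for real $e,x$ and $M\ge1$,
\begin{equation}\label{a11}
\min\{(e-x)^2,64M^2\}\ge e^2-2ex\ind\{|x|\le4M\}+\min(x^2,1)-4e^2\ind\{|e|>M\}.
\end{equation}
Suppose first that $|x|\le4M$. The right side is then at most $(e-x)^2-4e^2\ind\{|e|>M\}$. If $|e|\le4M$ the cap on the left
is inactive, and if $|e|>4M$ the right side is nonpositive. Suppose next that $|x|>4M$. If $|e|\le M$, the left side is at
least $9M^2\ge e^2+1$. If $|e|>M$, the right side is $1-3e^2<0$. This proves (\ref{a11}).

Take $e=\ve_t(\bs_i)/\sigma_i$ and $x=\{\wh y_t(\bs_i)-\mu_t(\bs_i)\}/\sigma_i$. The cross term has mean zero by
Condition 2. Averaging (\ref{a11}) and using (i) with $\kappa=64M^2$ gives $\mathcal R\le CM^2\delta+4\tau(M)$. In the normal
case $\tau(M)\le C\exp(-M^2/4)$, and we take $M^2=4\log(2+1/\delta)$. \qed

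\noindent{\bf Proof of Corollary~\ref{markov}.} Put
$\ve_t(\bs_i)=\zeta_t(\bs_i)-\sum_{\mathcal N_i}\alpha_{iuj}\zeta_{t+u}(\bs_j)$. This variable is $N(0,\sigma_i^2)$ and is
independent of the factors and the other values of $\zeta$, taken together. Hence $y_t(\bs_i)=\mu_t(\bs_i)+\ve_t(\bs_i)$ with
\[
\mu_t(\bs_i)=\sum_{\mathcal N_i}\alpha_{iuj}y_{t+u}(\bs_j)
+\Big\{\xi_t(\bs_i)-\sum_{\mathcal N_i}\alpha_{iuj}\xi_{t+u}(\bs_j)\Big\}.
\]
The term in braces is a linear combination of the $(2r+1)d$ factors $x_{t+u,k}$, $|u|\le r$, $k\le d$, with coefficients free of
$t$. We may take $m+1=(D+1)(2r+1)$. Every covariate used in a block is an observation outside that block, so Conditions 1 and 2 hold
within each block. By Theorem~\ref{random}(ii), the average loss in a block with $p'$ sites and $n/(r+1)$ times is at most
\[
CM^2(2r+1)d\Big\{\frac{\log q}{p'}+\frac{(D+1)(2r+1)(r+1)\log^2q\,\log n}{n}\Big\}+4\tau(M).
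\]
For a block with fewer than 8 sites or times this holds as well, because the loss is at most 1. Average over the blocks with
weights proportional to their sizes. There are at most $D+1$ colours, so $\mathcal R\le CM^2\delta'+4\tau(M)$. Take
$M^2=4\log(2+1/\delta')$. \qed

\noindent{\bf Proof of Corollary~\ref{newsite}.} Put $x=\wh y_t(\bs_\iota)-\xi_t(\bs_\iota)$ and
$e=\xi_t(\bs_\iota)-\xi_t(\bs_0)$. Then
\[
\min\{(x+e)^2,1\}\le2\max(1,A^2)\min(x^2/\sigma_\iota^2,1)+2e^2 .
\]
The quantity to be bounded is thus at most $2A\max(1,A^2)\mathcal R+2A^2/p$. Apply Theorem~\ref{random}(ii), and note that
$1/p\le\delta$. \qed

\noindent{\bf Proof of Theorem~\ref{time}.} Let $k=p/2$ and let the $x_t$ be independent $N(0,1)$ variables, independent of the nugget.
For $a\in\RR^k$, consider the model
\[
y_t(\bs_i)=a_ix_t+\ve_t(\bs_i)\quad(i\le k),\qquad y_t(\bs_i)=x_{t-1}+\ve_t(\bs_i)\quad(i>k).
\]
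Write $Y=(y_n(\bs_1),\ldots,y_n(\bs_k))'$. For $i>k$ the best forecast is $y^*=a'Y/(1+\|a\|^2)$, the conditional mean of $x_n$ given
the data. Draw $a$ from $N(0,I/k)$. Given $a$, the variable $y^*$ is centred normal with variance $\|a\|^2/(1+\|a\|^2)$. The
Paley--Zygmund inequality gives $P(\|a\|^2\ge1/2)\ge1/12$. Hence, for an absolute constant $c_1>0$,
\begin{equation}\label{a12}
E(x_n[y^*]_1)=E(y^*[y^*]_1)\ge c_1 .
\end{equation}

Let $\mathcal G$ be generated by the data up to time $n$, by $x_0,\ldots,x_{n-1}$, by $|x_n|$, and by any random numbers used in
the forecasts. Given the data and the factors up to time $n-1$, the law of $a$ is $N(\bar a,vI)$, where
$v=(k+\sum_{t=1}^{n-1}x_t^2)^{-1}$. Thus $E\|\bar a\|^2=E(1-kv)\le n/k$. Given $x_n$ as well, $Y$ is $N(x_n\bar a,(1+vx_n^2)I)$. It
follows that
\[
E(x_n\mid\mathcal G)=|x_n|\tanh H,\qquad H=\frac{|x_n|\,\bar a'Y}{1+vx_n^2}.
\]
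Given $\bar a$, $v$ and $x_n$, the variable $H$ is $N(\pm\gamma,\gamma)$ with $\gamma=x_n^2\|\bar a\|^2/(1+vx_n^2)$. The conditional mean
of $\tanh^2H$ is therefore at most $\min(1,\gamma+\gamma^2)\le2\gamma$. As $x_n$ is independent of $\bar a$,
\[
E\{E(x_n\mid\mathcal G)^2\}\le2E(x_n^4)\,E\|\bar a\|^2\le6n/k .
\]
For $i>k$, write $\wh y=\wh y_{n+1}(\bs_i)$. This variable is $\mathcal G$-measurable, so $E(x_n[\wh y]_1)\le(6n/k)^{1/2}$. By
(\ref{a12}) and the Cauchy--Schwarz inequality,
\[
c_1-(6n/k)^{1/2}\le E\{x_n([y^*]_1-[\wh y]_1)\}\le2\big[E\min\{(\wh y-y^*)^2,1\}\big]^{1/2}.
\]
If $n\le c_1^2p/48$, the last expectation is at least $c_1^2/16$ at each of the $p/2$ sites with $i>k$. The bound of the theorem then
holds with $c=c_1^2/48$ on average over $a$, and hence for some $a$. \qed

\end{document}
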